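# A Gate-Set Dichotomy for Learning Quantum Circuits with Quantum Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which gate sets generate circuits that can be learned from quantum statistical queries, and answer the question for every finite, inverse-closed qubit gate set containing the Pauli gates. Circuits can be learned within diamond distance in polynomial time in two cases: the gates are non-entangling, or they act in a Pauli eigenbasis as affine permutations with arbitrary phases. For every other gate set, polynomial-size circuits require exponentially many queries, even at exponentially small tolerance. For accuracy on average over inputs, polynomially many queries suffice exactly when the gates are non-entangling or permute a Pauli eigenbasis up to phases. Our main technical result is that, outside these two families, random circuits of quadratic size have exponentially concentrated expectation values, apart from at most two conserved signs. This requires neither universality nor a unitary design.

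## 1 Introduction

Many experiments on a quantum device report only expectation values. Wadhwa and Doosti [1] formalized this access through quantum statistical queries to a quantum process (QPSQs), extending the statistical query models of [3, 4]. A learner chooses a state and an observable, and receives an estimate of the observable on the evolved state. They showed that unitary 2-designs are exponentially hard to learn in this model. In particular, Clifford circuits are hard, although they are easy to learn from black-box access.

The Clifford example shows that efficient classical simulation does not imply statistical learnability. It does not identify the feature of the Clifford gates responsible for the hardness. Moreover, the argument uses the second moments of the Haar measure, so it does not apply to real gates, parity-preserving gates or classical reversible gates. This leads to the question we study:

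*For which gate sets can polynomial-size circuits be learned from QPSQs?*

We give a complete answer for gate sets containing the Pauli gates, with all-to-all connectivity. The remaining gates may be arbitrary unitaries on any fixed number of qubits.

### 1.1 Our Contributions

**A classification of gate sets:** Call a gate set *monomial* if its gates permute the product eigenbasis of one Pauli operator up to phases, and *affine* if these permutations are affine over $\mathbb F_2$. We obtain the following picture for polynomial-size circuits on $n$ qubits. Paulis and inverses are implicit in the examples.

| Type | Gate set | Examples | Diamond distance | Average distance |
|---|---|---|---|---|
| I | non-entangling or affine | $\{H,T,\mathrm{SWAP}\}$, $\{\mathrm{CNOT},\mathrm{CCZ},e^{i\alpha Z}\}$ | polynomial time | polynomial time |
| II | monomial, not of type I | $\{\mathrm{Toffoli}\}$, $\{\mathrm{Fredkin}\}$ | $2^{\Omega(n)}$ queries | polynomially many queries |
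| III | all others | $\{\mathrm{CNOT},H\}$, $\{\sqrt{\mathrm{SWAP}}\}$ | $2^{\Omega(n)}$ queries | $2^{\Omega(n)}$ queries |

**Concentration without designs:** For every type III gate set, a random circuit of size $O(n^2)$ has exponentially concentrated responses to every query, given at most two conserved signs. The resulting lower bound is average-case, and it holds even when the learner has a reference system.

**Learning circuits with arbitrary phases:** Our algorithm for affine gate sets handles any polynomial number of rotations, by angles that need not lie in the Clifford hierarchy. It uses only stabilizer inputs and Pauli observables.

### 1.2 Related work

**Statistical query lower bounds:** Besides the bounds for designs in [1], Wadhwa and Doosti [2] gave a QPSQ algorithm for constant-depth circuits and lower bounds for brickwork circuits with Haar-random gates. Angrisani [6] studied queries to Choi states. Lower bounds for particular ensembles of states and output distributions appear in [5, 7, 8, 9]. These works analyze specified classes, whereas our lower bounds must handle gates about which almost nothing is known. Our step from concentration to hardness is the standard one [1, 10].

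**Learning structured circuits:** Black-box algorithms are known for Clifford circuits [11], circuits of $T$-depth one [12, 13], and diagonal unitaries at a fixed level of the Clifford hierarchy [14]. Our algorithm reduces to learning a product of matrices over $\mathbb Z_N$. For that step we adapt the method of [15, 16].

**Random circuits:** The Markov chain on Pauli strings that we use comes from [17, 18], and the orthogonality of Pauli paths is used as in [20]. Harrow and Low [18] proved convergence to a 2-design for gate sets that are universal or already form a 2-design. Brown and Eastin [19] computed the twirls of two Clifford subgroups that are not 2-designs. Our final estimate adapts the $(2/3)^{|P|}$ bound of Huang, Chen and Preskill [21], with random permutations of qubits in place of random single-qubit Cliffords.

**Classifications:** Reversible gates and Clifford gates were classified by the operations they generate in [22] and [23]. We use one consequence of [22] for type II. The closest classical analogue of our question is Dalmau's study of Boolean gate bases [24], where hardness is computational. Our lower bounds are unconditional.

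### 1.3 Organization of the paper

Section 2 fixes notation and Section 3 states the classification. The algorithms are in Section 4 and the lower bounds are in Section 5. Section 6 draws a consequence for quantum hardware security.

## 2 Preliminaries

### 2.1 Quantum Information

Let $\mathcal P_n=\{I,X,Y,Z\}^{\otimes n}$. We call elements of $\mathcal P_1$ *letters* and elements of $\mathcal P_n$ *strings*. We write $P+Q$ for the product with its phase removed, so that $\mathcal P_n\cong\mathbb F_2^{2n}$. The *weight* of a string is its number of non-identity letters. For a letter $c$, the string $c_i$ has $c$ at position $i$ and $I$ elsewhere, and $c^n=c^{\otimes n}$.

The diamond distance $d_\diamond$ is half the diamond norm of the difference of two channels. Let $J(\Phi)$ be the normalized Choi state of a channel $\Phi$, and let $|U\rangle$ be that of a unitary $U$. We set
$$F(\Phi,U)=\langle U|J(\Phi)|U\rangle,\qquad d_{\rm avg}(\Phi,U)=1-F(\Phi,U).$$
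Up to the factor $2^n/(2^n+1)$, $d_{\rm avg}$ is the mean infidelity on Haar-random inputs. We use the standard facts $d_{\rm avg}\le d_\diamond$ and $d_\diamond(U,V)\le\|U-V\|_\infty$.

### 2.2 Quantum Statistical Queries

**Definition 1** (QPSQ, from [1]). Given a state $\rho$, an observable $O$ with $\|O\|_\infty\le1$ and a tolerance $\tau>0$, the oracle $\mathsf{QPStat}_U$ returns any number within $\tau$ of $\operatorname{tr}(OU\rho U^\dagger)$.

A learner may be adaptive and randomized, and must succeed against every valid oracle. A query is *ancilla-assisted* if $\rho$ and $O$ also act on a reference register that $U$ leaves untouched. Our algorithms use ordinary queries. Our lower bounds allow ancilla-assisted queries and arbitrary channels as hypotheses.

## 3 The Classification of Gate Sets

A *gate set* $\mathcal G$ is a finite set of $k$-qubit unitaries, $k\ge2$, that is closed under inverses and contains $X$, $Y$ and $Z$. Smaller gates are padded with identities. A gate may be placed on any ordered $k$-tuple of distinct qubits.

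Let $\mathcal C_{\mathcal G}(n,s)$ be the class of $n$-qubit circuits with at most $s$ gates, up to global phase. All $n$ qubits are inputs and outputs. The learner knows $\mathcal G$, $n$ and $s$. Constants, including the degrees of polynomials, may depend on $\mathcal G$. Arithmetic on the entries of the gates has unit cost.

**Definition 2** (Types). A gate is *non-entangling* if it is a product of single-qubit unitaries and a permutation of the qubits. For $c\in\{X,Y,Z\}$, it is *$c$-monomial* if it acts on the product eigenbasis of $c$ as
$$|x\rangle\mapsto e^{2\pi i\theta(x)}|\sigma(x)\rangle .$$
It is *$c$-affine* if, in addition, its *permutation part* $\sigma$ is affine over $\mathbb F_2$. A gate set is non-entangling, monomial or affine if all its gates are, with a common $c$ in the last two cases.

A gate set has *type I* if it is non-entangling or affine, *type II* if it is monomial but not of type I, and *type III* otherwise.

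**Theorem 1** (Classification). *Let $\mathcal G$ be a gate set.*

1. *If $\mathcal G$ has type I, then $\mathcal C_{\mathcal G}(n,s)$ can be learned to $d_\diamond\le\epsilon$ in time $\mathrm{poly}(n,s,1/\epsilon)$, with tolerance $1/\mathrm{poly}(n,s,1/\epsilon)$.*
2. *If $\mathcal G$ has type II, then it can be learned to $d_{\rm avg}\le\epsilon$ with $O(ns\log n/\epsilon)$ queries of tolerance $\sqrt\epsilon/4$.*
3. *There are $c>0$ and a polynomial $s(n)$ such that, for large $n$, at least $2^{cn}$ queries of tolerance $2^{-cn}$ are needed to learn $\mathcal C_{\mathcal G}(n,s(n))$ to $d_\diamond\le1/3$ if $\mathcal G$ has type II or III, and to $d_{\rm avg}\le 1/3$ if $\mathcal G$ has type III.*

*The required success probability is $2/3$ throughout.*

Parts 1 and 2 follow from Theorems 2 and 3 below. Part 3 follows from Theorems 5 and 6.

*Remark 1.* With black-box access, every class $\mathcal C_{\mathcal G}(n,s)$ can be learned to $d_{\rm avg}\le\epsilon$ from $O(s\log n/\epsilon^2)$ uses. One estimates the fidelity of the Choi state with every candidate by classical shadows [28]. Hence type III consists of exactly the gate sets for which statistical access is exponentially weaker than black-box access in this distance.

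## 4 Learning Algorithms

**Theorem 2** (Efficient learning for type I). *Let $\mathcal G$ have type I and let $0<\epsilon<1$. Given $\mathsf{QPStat}_U$ for $U\in\mathcal C_{\mathcal G}(n,s)$, one can output, with probability at least $2/3$, an efficiently implementable unitary $V$ with $d_\diamond(U,V)\le\epsilon$. The running time and the inverse tolerance are $\mathrm{poly}(n,s,1/\epsilon)$. All inputs are (possibly mixed) stabilizer states, and all observables are Pauli strings.*

**Theorem 3** (Learning monomial circuits on average). *Let $\mathcal G$ be monomial and let $0<\epsilon<1$. Then $O(ns\log n/\epsilon)$ queries of tolerance $\sqrt\epsilon/4$ suffice to learn $\mathcal C_{\mathcal G}(n,s)$ to $d_{\rm avg}\le\epsilon$ with probability at least $2/3$.*

By conjugating every qubit with a fixed Clifford gate, we assume throughout that monomial gate sets are $Z$-monomial.

### 4.1 Evaluating a Monomial Circuit

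Write $U|x\rangle=e^{2\pi i\theta(x)}|\sigma(x)\rangle$, with the global phase chosen so that $\theta(0)=0$.

**Lemma 1.** *For any $x$, at most $2n+2$ queries of tolerance $\tau<1$ determine $\sigma(x)$ exactly and $e^{2\pi i\theta(x)}$ to within $\sqrt2\tau$.*

*Proof.* Querying each $Z_j$ on the inputs $|0\rangle$ and $|x\rangle$ gives $y=\sigma(0)$ and $y'=\sigma(x)$. If $x\ne0$, pick $j$ with $y_j\ne y_j'$ and use the input $(|0\rangle+|x\rangle)/\sqrt2$. The observables $X^{y+y'}$ and $iX^{y+y'}Z_j$ have expectation values $\cos2\pi\theta(x)$ and $(-1)^{y_j}\sin2\pi\theta(x)$. ∎

### 4.2 Proof of Theorem 2

The phase of an affine circuit is a sum of functions of a few parities. We first show that such sums can be learned exactly over $\mathbb Z_N$. Call $w:\mathbb F_2^m\to\mathbb Z_N$ an *$s$-sum* if it is a sum of $s$ functions, each depending only on $k$ linear forms. Put $R=2^ks$.

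**Lemma 2.** *A nonzero $s$-sum is nonzero on at least a $1/(8R)$ fraction of its domain.*

*Proof.* Lift the summands to integer-valued functions. Their sum $f$ is a real linear combination of at most $R$ characters of $\mathbb F_2^m$. Fix $x$ with $f(x)\not\equiv0\pmod N$, and choose $d$ with $2R\le2^d<4R$. Let $h_1,\dots,h_d$ be independent and uniform, and put $h_S=\sum_{j\in S}h_j$. Every character $\chi$ satisfies
$$\sum_{S\subseteq[d]}(-1)^{|S|}\chi(x+h_S)=\chi(x)\prod_{j=1}^d(1-\chi(h_j)),$$
which is nonzero with probability at most $2^{-d}$. So with probability at least $1/2$, the same alternating sum of $f$ vanishes. In that case $f(x+h_S)\not\equiv0$ for some $S\ne\emptyset$. There are fewer than $4R$ such points and each is uniform, so a union bound proves the claim. ∎

**Lemma 3.** *Given exact evaluations of an $s$-sum $w$ on $\mathbb F_2^n$, one can construct in time $\mathrm{poly}(n,s,\log N)$ a program that, with probability at least $2/3$, computes $w$ everywhere.*

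*Proof.* For a prefix $u\in\mathbb F_2^i$, let $w_u(y)=w(uy)$. Let $\ell_{t,j}$ be the unknown linear forms of $w$. Let $M_i$ be the group of functions
$$y\mapsto\sum_{t=1}^s f_t\big(\ell_{t,1}(0^iy),\dots,\ell_{t,k}(0^iy)\big),\qquad f_t:\mathbb F_2^k\to\mathbb Z_N .$$
It contains every $w_u$ and has at most $N^R$ elements.

For each $i\in[n]$, sample a list $Y_i$ of $\lceil8R(R\ln N+\ln3n)\rceil$ uniform suffixes. By Lemma 2 and a union bound, with probability at least $2/3$ no nonzero element of any $M_i$ vanishes on $Y_i$. Condition on this event. Linear relations among the $w_u$ can then be found by solving linear systems modulo $N$ on $Y_i$.

Let $S_0$ contain only the empty prefix. To build $S_i$, scan the prefixes $ub$ with $u\in S_{i-1}$ and $b\in\{0,1\}$. Keep $ub$ if $w_{ub}$ lies outside the subgroup generated by the functions kept so far. Each addition at least doubles that subgroup, so $|S_i|\le R\log_2N$. Next, solve for matrices $A_{i,b}$ such that
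$$w_{ub}=\sum_{v\in S_i}A_{i,b}(u,v)\,w_v\qquad(u\in S_{i-1}).$$
Iterating this identity gives $w(x)=A_{1,x_1}\cdots A_{n,x_n}\,(w(v))_{v\in S_n}$ for every $x$. ∎

*Proof of Theorem 2.* First let $\mathcal G$ be non-entangling. The query $\rho=(I+c_i)/2^n$, $O=c'_j$ has value $2^{-n}\operatorname{tr}(c'_jUc_iU^\dagger)$. As $c,c'$ range over $\{X,Y,Z\}$, these values form a rotation matrix if $U$ sends qubit $i$ to qubit $j$, and the zero matrix otherwise. A rotation matrix has an entry of modulus at least $1/\sqrt3$, so tolerance $\tau<1/4$ identifies the permutation. Rounding each nonzero block to a nearest rotation gives $d_\diamond(U,V)=O(n\tau)$. It suffices to take $\tau$ to be a small multiple of $\epsilon/n$.

Now let $\mathcal G$ be affine. The map $\sigma$ is affine, so Lemma 1 recovers it from $n+1$ points. Let $e^{2\pi i\alpha_1},\dots,e^{2\pi i\alpha_h}$ be the nonzero entries of the gates. On input $|x\rangle$, the bits entering gate $t$ are affine functions of $x$. Hence
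$$\theta(x)=\sum_t\big(\alpha_{j_t(x)}-\alpha_{j_t(0)}\big)\pmod 1,$$
where each index $j_t(x)$ depends on $k$ linear forms.

Put $B=\lceil100s/\epsilon\rceil$. By Dirichlet's simultaneous approximation theorem, there are integers $1\le N\le B^h$ and $p_j$ with $|N\alpha_j-p_j|\le1/B$ for all $j$. Since $h$ is constant, exhaustive search finds them in polynomial time. The function
$$w(x)=\sum_t\big(p_{j_t(x)}-p_{j_t(0)}\big)\bmod N$$
is an $s$-sum, and for every $x$,
$$\big|e^{2\pi i\theta(x)}-e^{2\pi iw(x)/N}\big|\le\frac{4\pi s}{BN}\le\frac{\epsilon}{7N}.\tag{1}$$

Distinct $N$th roots of unity are at distance at least $4/N$. Lemma 1 with $\tau=1/(10N)$ therefore evaluates $w$ exactly. We learn $w$ by Lemma 3 and output $V|x\rangle=e^{2\pi iw(x)/N}|\sigma(x)\rangle$. By (1), $\|U-V\|_\infty\le\epsilon$. ∎

### 4.3 Proof of Theorem 3

The class has at most $(|\mathcal G|n^k+1)^s$ members, which we normalize as in Section 4.1. Apply Lemma 1 with $\tau=\sqrt\epsilon/4$ to $O(s\log n/\epsilon)$ uniform points. Output any member $V$ that fits the data to the accuracy of that lemma. One exists, since $U$ does.

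On every sampled point, $\|(U-V)|x\rangle\|^2\le8\tau^2$. By a union bound over the class, with probability at least $2/3$ this inequality holds on all but an $\epsilon/8$ fraction of all points. Then
$$2^{-n}\operatorname{Re}\operatorname{tr}(V^\dagger U)=1-\tfrac12\mathbf E_x\|(U-V)|x\rangle\|^2\ge1-4\tau^2-\tfrac\epsilon4=1-\tfrac\epsilon2 .$$
Thus $F(V,U)\ge1-\epsilon$. ∎

## 5 Lower Bounds

We begin with type III. Let $\mu_T$ be the distribution of
$$U=R_0\,g_1R_1\cdots g_TR_T ,$$
where each $g_t$ is a uniform gate of $\mathcal G$ on a uniform ordered $k$-tuple, each $R_t$ is a uniform Pauli string, and all choices are independent. Merging consecutive Paulis on each wire shows that $U\in\mathcal C_{\mathcal G}(n,(k+1)T+n)$.

A letter $a$ is *conserved* if $g^\dagger a^kg=\pm a^k$ for every $g\in\mathcal G$. We then call the string $a^n$ conserved as well. The conserved letters form a subgroup $\mathcal A\subseteq\mathcal P_1$. Every circuit satisfies $U^\dagger a^nU=\chi_U(a)a^n$ for a character $\chi_U$ of $\mathcal A$, and there are at most four such characters.

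For an ancilla-assisted query $(\rho,O)$, write $O=\sum_PP\otimes B_P$ and $A_P=\operatorname{tr}_{\rm ref}[(I\otimes B_P)\rho]$. The true value of the query and its conserved part are
$$f(U)=\sum_{P\in\mathcal P_n}\operatorname{tr}(U^\dagger PU\,A_P),\qquad f_\chi=\sum_{a\in\mathcal A}\chi(a)\operatorname{tr}(a^nA_{a^n}).$$

**Theorem 4** (Concentration for type III). *If $\mathcal G$ has type III, there is $\gamma>0$ such that for all large $n$, all $T\ge n^2$ and every ancilla-assisted query,*
$$\mathbf E_{U\sim\mu_T}\big(f(U)-f_{\chi_U}\big)^2\le2^{-\gamma n}.$$

**Theorem 5** (Average-case lower bound for type III). *In the same setting, there is a valid oracle against which every learner making at most $q$ queries of tolerance $\tau$ outputs a channel $\Phi$ with*
$$\mathbf E\,F(\Phi,U)\le4^{1-n}+\frac{4q\,2^{-\gamma n}}{\tau^2}.$$
*The expectation is over $U\sim\mu_T$ and the learner's randomness.*

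*Remark 2.* These ensembles can be far from 2-designs at every size. For $\{\mathrm{CNOT},H\}$, each $U$ is real up to phase, so $U\otimes U$ preserves a maximally entangled state. The quadratic size in Theorem 4 is also necessary. With probability $(1-k/n)^T$ no $g_t$ touches qubit 1, and then the query $(|0^n\rangle\langle0^n|,Z_1)$ has $|f(U)-f_{\chi_U}|=1$.

**Theorem 6** (Lower bound for type II). *If $\mathcal G$ has type II, there are a polynomial $s(n)$ and $L=n/2-O(1)$ with the following property. Any learner for $\mathcal C_{\mathcal G}(n,s(n))$ that achieves $d_\diamond<1/2$ with probability $\alpha$, using at most $q$ ancilla-assisted queries of tolerance $\tau$, has*
$$q\ge\frac{\tau^2}{16}\,(\alpha2^L-1).$$

To prove Theorem 4, we follow a Markov chain on Pauli strings. We show that it moves far from every conserved string, and that positions which shared a letter then come to carry three different letters. Permutation symmetry turns this last fact into an uncertainty relation.

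### 5.1 The Pauli Chain

For $g\in\mathcal G$ and $P,Q\in\mathcal P_k$, let
$$m_g(P,Q)=\big(2^{-k}\operatorname{tr}(Q\,g^\dagger Pg)\big)^2 .$$
Each row of $m_g$ sums to one. A step of the *Pauli chain* $(P_t)$ on $\mathcal P_n$ picks a uniform gate $g$ and a uniform ordered $k$-tuple, and resamples the letters there according to $m_g$.

The chain commutes with permutations of the positions, and it never sends a non-identity string to $I^n$. For $a\in\mathcal A$ we have $m_g(P+a^k,Q+a^k)=m_g(P,Q)$, so the chain also commutes with translation by $a^n$.

Call $S\subseteq\mathcal P_k$ *closed* if $P\in S$ and $m_g(P,Q)>0$ for some $g$ imply $Q\in S$. Equivalently, conjugation by every gate preserves the linear span of $S$. Unions of closed sets are closed. So are sumsets $S+S'$, because conjugation is multiplicative.

The next lemma is our only use of the assumption that $\mathcal G$ has type III.

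**Lemma 4.** *Let $\mathcal G$ have type III.*

*(a) No set $\{y,y'\}^k$ with $y\ne y'$ is closed.*

*(b) No set $\{c_i:c\in C,\ i\in[k]\}$ with $\emptyset\ne C\subseteq\{X,Y,Z\}$ is closed.*

*Proof.* (a) Otherwise the sum of this set with itself, which is $\{I,c\}^k$ for $c=y+y'$, is closed. Its span is the algebra of matrices diagonal in the eigenbasis of $c$. Every gate then permutes the rank-one projectors of this algebra, so $\mathcal G$ is monomial.

(b) Suppose the set is closed. If $C=\{c\}$, taking sums and unions shows that $\{I,c\}^k$ is closed, contradicting (a).

If $|C|\ge2$, taking commutators shows that the span of all weight-one strings is preserved. Each gate thus induces an automorphism of $\mathfrak{su}(2)^{\oplus k}$. Such an automorphism permutes the simple summands and rotates each of them, so it is also induced by a non-entangling gate. The weight-one strings generate the full matrix algebra, so the two gates agree up to phase. Hence $\mathcal G$ is non-entangling. ∎

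### 5.2 Growth of Pauli Strings

For $\eta>0$, call a string *$\eta$-active* if there are letters $a,b$, each occupying at least $\eta n$ positions, such that either $a\ne b$ or $a=b\notin\mathcal A$.

**Lemma 5.** *There is $\eta_0>0$ such that, for every non-conserved $P_0$ and every $t\ge n^2/2$, the string $P_t$ is $\eta_0$-active with probability $1-2^{-\Omega(n)}$.*

*Proof.* We first show that from any $P_0\ne I^n$, the weight of $P_t$ is linear in $n$ with this probability.

For $c,c'\in\{X,Y,Z\}$, let $D(c,c')$ be the probability that a uniform gate, applied to $c_i$ with $i\in[k]$ uniform, produces a weight-one string with letter $c'$. The missing mass in each row of $D$ is the probability of producing weight at least two.

The letters from which no row with missing mass can be reached would give a closed set as in Lemma 4(b). So there are none, and $D$ has spectral radius below one. The vector $v=\sum_{j\ge0}D^j\mathbf 1$ is therefore finite and positive. It satisfies $Dv=v-\mathbf1\le(1-2\kappa)v$, where $2\kappa=1/\max_c v_c$.

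Let $z$ be a positive multiple of $v$, small enough that $z_{\max}\le1/2$ and $z_{\max}^2\le\kappa z_{\min}$. Define the potential
$$\Psi(P)=\prod_{i:\,P_i\ne I}z_{P_i}.$$

Suppose the current string has weight $w$ with $1\le w\le\delta n$, where $\delta>0$ is a constant fixed below. Let $\xi$ count its non-identity letters in the chosen tuple, and put $x=kw/n$. Then $\mathbf E\xi=x$ and $\mathbf E\xi(\xi-1)\le x^2$. Hence $\Pr[\xi=1]\ge x-x^2$ and $\Pr[\xi\ge2]\le x^2$. The step changes $\Psi$ as follows.

- If $\xi=0$, it is unchanged.
- If $\xi=1$ with letter $c$, it is multiplied in expectation by at most $((Dz)_c+z_{\max}^2)/z_c\le1-\kappa$.
- If $\xi\ge2$, it is multiplied by at most $z_{\min}^{-k}$.

Choose $\delta$ so that $(\kappa+z_{\min}^{-k})k\delta\le\kappa/2$. The expected factor is then at most
$$1-\kappa(x-x^2)+z_{\min}^{-k}x^2\le1-\frac{\kappa x}2\le1-\frac\kappa n .$$
If instead $w>\delta n$, the potential after the step is at most $2^{k-\delta n}$. Combining the two cases and iterating,
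$$\mathbf E\Psi(P_t)\le\Big(1-\frac\kappa n\Big)^t+\frac n\kappa\,2^{k-\delta n}\le2^{-\beta n}$$
for a constant $\beta>0$ and all large $n$.

Choose $\eta_0\le1/4$ with $z_{\min}^{3\eta_0}\ge2^{-\beta/2}$. By Markov's inequality, $P_t$ has weight at least $3\eta_0n$ except with probability $2^{-\beta n/2}$.

Now let $P_0$ be non-conserved, and apply this bound to the chain $P_t+a^n$ for each $a\in\mathcal A$. With probability $1-2^{-\Omega(n)}$, the string $P_t$ differs from every conserved string in at least $3\eta_0n$ positions. Let $a$ be its most frequent letter. If $a\notin\mathcal A$, take $b=a$. Otherwise some $b\ne a$ occupies at least $\eta_0n$ positions. ∎

**Lemma 6.** *There are a constant $\eta>0$ and an integer $t_*\le n$, depending only on $\mathcal G$ and $n$, with the following property. Start the chain at any $\eta_0$-active string $P$, and let $Q$ be its state after $t_*$ steps. With probability $1-2^{-\Omega(n)}$, there is a letter $y$ such that three distinct letters each occur at least $\eta n$ times in $Q$ on the positions $\{i:P_i=y\}$.*

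*Proof.* The *colour* of position $i$ is the pair consisting of $P_i$ and its current letter. A set $\Sigma$ of colours *produces* a colour if that colour can result, with positive probability, from one gate acting on $k$ positions with colours in $\Sigma$. Repeated colours are allowed. Call $\Sigma$ *saturated* if it produces only its own members.

Let $a,b$ witness that $P$ is active, and put $\Sigma_0=\{(a,a),(b,b)\}$. We run stages $j=0,\dots,15$, maintaining that at the start of stage $j$ every colour of $\Sigma_j$ occupies at least $\eta_jn$ positions. If $\Sigma_j$ is saturated, let $\Sigma_{j+1}=\Sigma_j$. Otherwise obtain $\Sigma_{j+1}$ by adding one produced colour $\omega\notin\Sigma_j$.

Let $m_*$ be the least positive value of $m_g(\cdot,\cdot)/|\mathcal G|$, and set
$$p_j=m_*\Big(\frac{\eta_j}4\Big)^k,\qquad\lambda_j=\frac{p_j}{6k^3},\qquad\eta_{j+1}=\frac{p_j\lambda_j}4 .$$
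Stage $j$ lasts $\lfloor\lambda_jn\rfloor$ steps. It changes at most $k\lambda_jn\le\eta_jn/2$ positions, so each colour of $\Sigma_j$ keeps at least $\eta_jn/2$ positions throughout. This settles the saturated case.

In the other case, if $\omega$ starts with at least $2k\lambda_jn$ positions, it keeps at least $k\lambda_jn\ge\eta_{j+1}n$ of them. If not, it occupies at most $3k\lambda_jn$ positions throughout the stage. For large $n$ and conditionally on the past, each step then behaves as follows.

- With probability at least $p_j$, it performs the transition producing $\omega$. This uses no position of colour $\omega$, so the count of $\omega$ increases.
- With probability at most $3k^2\lambda_j$, it touches a position of colour $\omega$. The count then decreases by at most $k$.

The count thus has increments bounded by $k$, with conditional mean at least $p_j/2$. By Azuma's inequality it ends above $\eta_{j+1}n$, except with probability $2^{-\Omega(n)}$.

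There are only sixteen colours, so $\Sigma=\Sigma_{16}$ is saturated. Take $\eta=\eta_{16}$ and $t_*=\sum_j\lfloor\lambda_jn\rfloor\le n$.

For $y\in\{a,b\}$, let $\Sigma(y)=\{y':(y,y')\in\Sigma\}$. Saturation makes $\Sigma(y)^k$ closed, so $|\Sigma(y)|\ne2$ by Lemma 4(a). If $\Sigma(a)$ and $\Sigma(b)$ were both singletons, saturation would make $\{a,b\}^k$ closed. For $a\ne b$ this contradicts Lemma 4(a), and for $a=b$ it contradicts $a\notin\mathcal A$. So $|\Sigma(y)|\ge3$ for some $y$. ∎

### 5.3 Proofs of Theorems 4 and 5

**Lemma 7.** *There is $\gamma>0$ such that for all large $n$, all $T\ge n^2$, every non-conserved $P_0$ and every Hermitian $A$,*
$$\mathbf E\operatorname{tr}(P_TA)^2\le2^{-\gamma n}\|A\|_1^2 .$$

*Proof.* Assume $\|A\|_1=1$. Since $|\operatorname{tr}(P_TA)|\le1$, the failure events of Lemmas 5 and 6 contribute $2^{-\Omega(n)}$.

Condition on an $\eta_0$-active value $P$ of $P_{T-t_*}$, and let $\mathfrak S$ be the group of permutations of positions that fix $P$. The conditional law of $P_T$ is $\mathfrak S$-invariant. So it suffices to bound $\mathbf E_{\pi\in\mathfrak S}\operatorname{tr}((\pi Q)A)^2$ for each fixed $Q$ satisfying the conclusion of Lemma 6.

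Let $J=\lfloor\eta n\rfloor$. Choose $J$ disjoint triples $(i_1,i_2,i_3)$ of positions on which $P$ reads $(y,y,y)$ and $Q$ reads three distinct letters $(y_1,y_2,y_3)$. Let $\pi'\in\mathfrak S$ act independently on each triple as a uniform element of $\{\mathrm{id},(i_1i_2),(i_1i_3)\}$. The product $\pi\pi'$ is still uniform in $\mathfrak S$, so we may fix $\pi$ and average over $\pi'$. Absorbing $\pi$ into $A$, we may take $\pi=\mathrm{id}$.

The two transpositions on a triple add to $Q$ the strings
$$u=(y_1+y_2)_{i_1}+(y_1+y_2)_{i_2},\qquad v=(y_1+y_3)_{i_1}+(y_1+y_3)_{i_3}.$$
These overlap only at $i_1$, where they carry distinct non-identity letters, so they anticommute. Strings from different triples commute. Hence some Clifford unitary $C$ maps the $J$ pairs $(u,v)$ to $(X_j,Z_j)$ for $j\le J$.

The string $\pi'Q$ is uniform on $3^J$ distinct values. Up to sign, conjugation by $C$ maps them into $\{S\otimes R:S\in\mathcal P_J\}$ for a single string $R$ on the last $n-J$ qubits. The operator $A'=\operatorname{tr}_{>J}[(I\otimes R)\,CAC^\dagger]$ is Hermitian and has trace norm at most one. Therefore
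$$\mathbf E_{\pi'}\operatorname{tr}((\pi'Q)A)^2\le3^{-J}\sum_{S\in\mathcal P_J}\operatorname{tr}(SA')^2=\Big(\frac23\Big)^J\|A'\|_2^2\le\Big(\frac23\Big)^J.\qquad∎$$

*Proof of Theorem 4.* Expand $U^\dagger P_0U$ one gate at a time, as a sum over paths $(P_0,\dots,P_T)$. The string $R_t$ contributes $+1$ or $-1$ according to whether it commutes with $P_t$. As functions of $(R_0,\dots,R_T)$, the signs of distinct paths are orthonormal. The squared amplitude of a path, averaged over the $g_t$, is its probability under the Pauli chain.

The conserved strings contribute exactly $f_{\chi_U}$ to $f(U)$. By Lemma 7,
$$\mathbf E\big(f(U)-f_{\chi_U}\big)^2=\sum_{P\text{ non-conserved}}\mathbf E\big[\operatorname{tr}(P_TA_P)^2\,\big|\,P_0=P\big]\le2^{-\gamma n}\sum_P\|A_P\|_1^2 .$$
Maximizing over unitaries $W$ and applying Cauchy–Schwarz gives
$$\|A_P\|_1^2=\max_W|\operatorname{tr}((W\otimes B_P)\rho)|^2\le\operatorname{tr}\big((I\otimes B_P^2)\rho\big).$$
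Finally, $\sum_PB_P^2=2^{-n}\operatorname{tr}_{\rm sys}(O^2)\preceq I$. Thus $\sum_P\|A_P\|_1^2\le1$. ∎

*Proof of Theorem 5.* The oracle returns $f_{\chi_U}$ whenever this is within $\tau$ of $f(U)$, and returns $f(U)$ otherwise.

Fix the learner's randomness. For each character $\chi$, run the learner for at most $q$ queries, always answering $f_\chi$. Let $\Phi_\chi$ be its output, or an arbitrary channel if it outputs none. These runs give at most $4q$ queries and at most four channels, none of which depends on $U$.

By Theorem 4 and Markov's inequality, all these queries satisfy $|f(U)-f_{\chi_U}|\le\tau$, except with probability $4q\,2^{-\gamma n}/\tau^2$. When they do, the actual run outputs $\Phi_{\chi_U}$.

As $R_0$ ranges over $\mathcal P_n$, the vectors $|U\rangle$ form an orthonormal basis. Hence $\mathbf EF(\Phi_\chi,U)=4^{-n}$ for each $\chi$. Summing over $\chi$ and adding the exceptional probability gives the bound. ∎

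### 5.4 Proof of Theorem 6

We construct a small circuit that acts nontrivially on only an exponentially small fraction of basis states. There are two difficulties: no qubit is initialized, and the gates carry arbitrary phases. We use the following published results.

**Lemma 8** (Aaronson, Grier and Schaeffer [22]). *For every non-affine reversible classical gate there is a constant $b$ with the following property. For every $r$, each Hamming-weight-preserving permutation of $\{0,1\}^r$ can be implemented using this gate, wire swaps, and $b$ ancilla bits that start and end in a fixed state.*

**Lemma 9** (Dixon [27]). *A solvable permutation group on $N$ points has order at most $24^{(N-1)/3}<3^N$.*

Let $\Gamma_r$ be the group of permutations $\sigma$ of $\{0,1\}^r$ such that $\sigma\times\mathrm{id}$ is the permutation part of some $\mathcal G$-circuit, where $\mathrm{id}$ acts on any number of helper qubits. Let $\Lambda_r\le\Gamma_{r+1}$ consist of the permutations that never change the first bit. Each $\sigma\in\Lambda_r$ acts on the remaining bits as $\sigma_0$ or $\sigma_1$, according to the first bit.

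**Lemma 10.** *If $\mathcal G$ has type II, then for some $r$ the group $K=\langle\sigma_0\sigma_1^{-1}:\sigma\in\Lambda_r\rangle$ is not solvable.*

*Proof.* Some gate has a non-affine permutation part. Apply Lemma 8 to it and move all wire swaps to the end. A weight-preserving permutation is then determined by an ancilla string, a wire permutation and an element of $\Gamma_{r+b}$. Hence
$$2^b(r+b)!\,|\Gamma_{r+b}|\ge\prod_{j=0}^r\binom rj!\ge\frac{(2^r)!}{(r+1)^{2^r}}\ge\Big(\frac{2^r}{e(r+1)}\Big)^{2^r}.$$
It follows that $2^{-r}\log|\Gamma_r|\to\infty$. So for some $r$ we have $|\Gamma_{r+1}|>12^{2^r}|\Gamma_r|$.

The group $\Lambda_r$ is the stabilizer of a subset of $\{0,1\}^{r+1}$, so its index in $\Gamma_{r+1}$ is at most $4^{2^r}$. Suppose $\sigma,\sigma'\in\Lambda_r$ give the same value of $\sigma_0\sigma_1^{-1}$. Then $\sigma'^{-1}\sigma$ acts on the last $r$ bits independently of the first, and therefore as an element of $\Gamma_r$. So each value is taken at most $|\Gamma_r|$ times. Thus $|K|>3^{2^r}$, and Lemma 9 applies. ∎

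Fix this $r$. The *target register* consists of $r$ qubits together with enough helpers to implement every element of $\Lambda_r$. It has constant size.

An *$(L,\varphi)$-gadget* is a $\mathcal G$-circuit on the target register and $L$ pairs of control qubits such that:

- it is block diagonal in the computational basis of the controls;
- its block is exactly the identity whenever some pair reads $00$ or $11$;
- its block has permutation part $\varphi\times\mathrm{id}$ when every pair reads $01$.

**Lemma 11.** *There is $\varphi\ne\mathrm{id}$ that has $(L,\varphi)$-gadgets of size $\mathrm{poly}(L)$ for all $L$.*

*Proof.* A circuit for $\sigma\in\Lambda_r$ has the form $|0\rangle\langle0|\otimes C_0+|1\rangle\langle1|\otimes C_1$. Apply its inverse with the second qubit of a pair as control, and then the circuit itself with the first qubit as control. On control values $(u,v)$ the target undergoes $C_uC_v^\dagger$. This is a $(1,\sigma_0\sigma_1^{-1})$-gadget, because all phases cancel when $u=v$. Products and inverses give constant-size $(1,\varphi)$-gadgets for every $\varphi\in K$.

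We now use Barrington's commutator construction [25]. The commutator of an $(L_1,\varphi_1)$-gadget and an $(L_2,\varphi_2)$-gadget with disjoint controls is an $(L_1+L_2,[\varphi_1,\varphi_2])$-gadget.

By Lemma 10, the derived series of $K$ ends in a nontrivial group $K_*$ with $[K_*,K_*]=K_*$. Every element of $K_*$ is a product of at most $|K_*|$ commutators of elements of $K_*$. Let $S(L)$ be the least size sufficient for all $\varphi\in K_*$ and any number of pairs up to $L$. Then $S(L)\le4|K_*|\,S(\lceil L/2\rceil)$, so $S(L)=\mathrm{poly}(L)$. ∎

*Proof of Theorem 6.* Let $W$ be the gadget of Lemma 11, with the largest $L$ that fits in $n$ qubits. For $z\in\{0,1\}^L$, let $W_z$ be $W$ conjugated by $X^z$ on the second qubits of the pairs. Let $\Pi_z$ project onto the basis states in which pair $j$ has parity $1+z_j$ for every $j$. These projectors are mutually orthogonal, and $W_z-I=(W_z-I)\Pi_z$.

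Each $W_z$ moves some basis state that every other $W_{z'}$ fixes. So the $W_z$ are pairwise at diamond distance one.

Consider any query, and let $\psi$ purify its input. Then
$$|f(W_z)-f(I)|\le2\|(W_z-I)\psi\|\le4\|\Pi_z\psi\| .$$
As in the lower bound for unstructured search [26], this exceeds $\tau$ for at most $16/\tau^2$ values of $z$.

Let the oracle return $f(I)$ whenever that is valid, and fix the learner's randomness. For all but $16q/\tau^2$ values of $z$, the learner sees the same transcript and outputs the same channel. That channel is at distance below $1/2$ from at most one $W_z$. Averaging over $z$ and the learner's randomness gives $\alpha\le2^{-L}(16q/\tau^2+1)$. ∎

## 6 Application to CR-QPUF Security

In the authentication protocol of [1], a classical-readout quantum physically unclonable function (CR-QPUF) is a device $U$ used with a fixed few-body observable $O$, where $\|O\|_\infty\le1$. The verifier stores a $\tau$-accurate response to each challenge state and accepts replies within $2\tau$ of it. Wadhwa and Doosti observed that drawing $U$ from a 2-design makes forgery trivial. One might hope to avoid this by restricting the gates so that no design can form. For deep random circuits over a type III gate set, this does not help.

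**Corollary 1.** *Let $\mathcal G$ have type III, let $n$ be large, and let $U\sim\mu_T$ with $T\ge n^2$. Let $O$ be a sum of terms that each act on fewer than $n$ qubits. For any challenge distribution independent of $U$, the constant reply $\operatorname{tr}(O)/2^n$ passes $m$ rounds with probability at least $1-m2^{-\gamma n}/\tau^2$.*

*Proof.* The observable has no component on $a^n$ for $a\ne I$, so $f_\chi=\operatorname{tr}(O)/2^n$ for every $\chi$. A round is passed whenever $|f(U)-f_{\chi_U}|\le\tau$. Apply Theorem 4, Markov's inequality and a union bound. ∎

At the other end, Theorem 2 lets an adversary who may choose observables and tolerances reproduce any polynomial-size type I device in polynomial time.

## 7 Conclusion and Future Work

Among gate sets containing the Paulis, statistical learnability is decided by properties that can be read off the gates. Polynomially many queries suffice on average over inputs exactly when the gates create no entanglement, or create no superposition in some Pauli eigenbasis. In diamond distance, the second family must also be affine, and in the remaining cases the query complexity is exponential.

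Several questions remain. We do not treat gate sets without the Paulis. Such gates can conserve particle number and have small invariant sectors, which our Markov chain does not describe. We also rely on all-to-all connectivity. On a line, matchgates form a further structured family, so the classification may change. Finally, we have not optimized the exponent $\gamma$ in Theorem 4, and it would be interesting to determine its best value for each gate set.

## References

[1] C. Wadhwa and M. Doosti. Learning quantum processes with quantum statistical queries. *Quantum* 9, 1739 (2025).

[2] C. Wadhwa and M. Doosti. Noise-tolerant learnability of shallow quantum circuits from statistics and the cost of quantum pseudorandomness. arXiv:2405.12085.

[3] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM* 45, 983–1006 (1998).

[4] S. Arunachalam, A. B. Grilo and H. Yuen. Quantum statistical query learning. arXiv:2002.08240.

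[5] S. Arunachalam, V. Havlicek and L. Schatzki. On the role of entanglement and statistics in learning. arXiv:2306.03161.

[6] A. Angrisani. Learning unitaries with quantum statistical queries. *Quantum* 9, 1817 (2025).

[7] A. Nietner. Unifying (quantum) statistical and parametrized (quantum) algorithms. arXiv:2310.17716.

[8] M. Hinsche et al. One T gate makes distribution learning hard. *Phys. Rev. Lett.* 130, 240602 (2023).

[9] M. West. On the average-case complexity of learning states from the circular and Gaussian ensembles. arXiv:2601.10197.

[10] V. Feldman. A general characterization of the statistical query complexity. COLT (2017).

[11] R. A. Low. Learning and testing algorithms for the Clifford group. *Phys. Rev. A* 80, 052314 (2009).

[12] C.-Y. Lai and H.-C. Cheng. Learning quantum circuits of some T gates. *IEEE Trans. Inf. Theory* 68, 3951–3964 (2022).

[13] T. Haug. Efficient learning of Clifford-scrambled product states. arXiv:2609.27128.

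[14] S. Arunachalam, S. Bravyi, A. Dutt and T. J. Yoder. Optimal algorithms for learning quantum phase states. arXiv:2208.07851.

[15] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz and S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM* 47 (2000).

[16] N. H. Bshouty, C. Tamon and D. K. Wilson. Learning matrix functions over rings. *Algorithmica* 22 (1998).

[17] R. Oliveira, O. C. O. Dahlsten and M. B. Plenio. Generic entanglement can be generated efficiently. *Phys. Rev. Lett.* 98, 130502 (2007).

[18] A. W. Harrow and R. A. Low. Random quantum circuits are approximate 2-designs. arXiv:0802.1919.

[19] W. G. Brown and B. Eastin. Randomized benchmarking with restricted gate sets. arXiv:1801.04042.

[20] D. Aharonov, X. Gao, Z. Landau, Y. Liu and U. Vazirani. A polynomial-time classical algorithm for noisy random circuit sampling. STOC (2023).

[21] H.-Y. Huang, S. Chen and J. Preskill. Learning to predict arbitrary quantum processes. *PRX Quantum* 4, 040337 (2023).

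[22] S. Aaronson, D. Grier and L. Schaeffer. The classification of reversible bit operations. ITCS (2017). arXiv:1504.05155.

[23] D. Grier and L. Schaeffer. The classification of Clifford gates over qubits. *Quantum* 6, 734 (2022).

[24] V. Dalmau. Boolean formulas are hard to learn for most gate bases. ALT (1999).

[25] D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. Syst. Sci.* 38, 150–164 (1989).

[26] C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.* 26, 1510–1523 (1997).

[27] J. D. Dixon. The Fitting subgroup of a linear solvable group. *J. Austral. Math. Soc.* 7, 417–424 (1967).

[28] H.-Y. Huang, R. Kueng and J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics* 16, 1050–1057 (2020).
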